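# Sublinear Time Low Rank Approximation of Moment Tensors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many entries of a moment tensor $\mathcal T=\mathbb E[x^{\otimes d}]$, $x\in\mathbb R^n$, must be read to approximate it within $1+\epsilon$ times the error of the best rank-$k$ tensor. We assume no incoherence, orthogonality or noise model. For fixed $d$, $k$ and $\epsilon$ we prove the following.

*(a) Nonnegative data:* the answer is $\tilde\Theta(n^{\beta_d})$ at every order, where $\beta_d=\lfloor (d+1)^2/4\rfloor/d$. In particular it is $\tilde\Theta(n^{4/3})$ at order three.

*(b) Signed data:* the answer is $\tilde\Theta(n^{3/2})$ at order four. At higher even orders it lies between $\Omega(n^{(d+2)/4})$ and $\tilde O(n^{(d+1)/3})$. At odd orders it is $\Theta(n^d)$ once $k\ge d$.

The algorithms run in time proportional to their entry bounds, apart from a final fitting problem whose size does not depend on $n$.

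## 1 Introduction

Low rank approximation of moment tensors is the central step in spectral learning of topic models, mixtures and independent components [1]. The Gram tensors of tensor kernels [15] are also moment tensors. A single entry is often cheap to obtain: it is one co-occurrence count, one kernel evaluation, or one experiment on $d$ attributes. The whole tensor has $n^d$ entries.

At order two, moment tensors are positive semidefinite (PSD) matrices. Musco and Woodruff [12] showed that these admit relative error approximation from nearly linearly many entries, although general matrices do not. To our knowledge the corresponding question has been open at every higher order. Existing relative error tensor algorithms read the entire input. Applying PSD matrix algorithms to unfoldings or slices takes $n^{\lceil d/2\rceil}$ entries.

**Our contributions:** We show that the exponent can be much smaller than $d/2$. We determine it exactly, except for signed data of even order at least six.

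- *Nonnegative data:* If $x\ge0$, then $n^{\beta_d}\,\mathrm{poly}(k\log n/\epsilon)$ entries suffice for a $(1+\epsilon)$-approximation, for both Tucker and CP rank. For $d=3,4,5,6$ the exponents are $4/3$, $3/2$, $9/5$ and $2$.
- *Signed data:* For arbitrary $x$ the same guarantee holds with exponent $3/2$ when $d=4$, and with exponent $(d+1)/3$ when $d\ge6$ is even.
- *Lower bounds:* Every adaptive algorithm needs $\Omega(n^{\beta_d})$ entries. This holds even for binary data, rank one, and any constant approximation factor.

Section 2 covers earlier work and notation. Section 3 shows how to find a coordinate that takes part in a direction of large moment. Section 4 uses this to improve a given subspace, and Section 5 derives the main theorem. Section 6 proves the lower bounds. The other proofs are in the appendices.

## 2 Background

**Sublinear Matrix Approximation:** Frieze, Kannan and Vempala [9] obtained additive error from row norm sampling. Relative error from few entries is known for PSD matrices [12, 2] and, up to a small additive term, for PSD Toeplitz matrices [10]. Distance matrices are treated in [3].

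**Tensor Approximation:** Song, Woodruff and Zhong [17] give relative error algorithms for arbitrary tensors that read all nonzero entries. The sublinear algorithms of [16] require a nearly orthogonally decomposable input. Adaptive completion [11] requires low rank and incoherence. If the data vectors are available, they can be sketched directly [20]. We consider the setting in which only entries are available.

**Tensor Sampling:** Entrywise sparsification [13] keeps about $n^{d/2}$ entries, chosen after seeing all of them. For third moments, Bhojanapalli and Sanghavi [4] bound entries by row norms of the data using the Cauchy–Schwarz and AM–GM inequalities. They then compute $\tilde O(n^{3/2})$ entries and obtain an additive spectral guarantee. We use a domination of this kind for partial index tuples. Growing random tuples one index at a time is familiar from sublinear clique counting [8].

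**Notation:** The order $d\ge3$ is fixed. Constants and degrees of polynomials may depend on it. Entries and arithmetic are exact. We assume $k<n$, since otherwise we can read everything.

For a tuple $J=(i_1,\dots,i_j)$ and a vector $v$, write $v_J=\prod_t v_{i_t}$. For a random variable $y$, $\|y\|_p$ is its $L^p$ norm. The spectral norm $\|\mathcal T\|$ is the maximum of $\mathcal T(v_1,\dots,v_d)$ over unit vectors. The $n\times n^{d-1}$ unfolding is $\mathcal T_{(1)}$, and its columns are called fibers.

A tensor has *multilinear rank* at most $k$ if it lies in $V_1\otimes\dots\otimes V_d$ with every $\dim V_t\le k$. This includes all tensors of CP rank at most $k$. Let $\mathrm{OPT}_k$ be the Frobenius distance from $\mathcal T$ to the tensors of multilinear rank at most $k$.

A subspace and an orthonormal basis matrix for it share a letter $W$. Its rows are $W^i$ and its projector is $P_W$. Let $\mathcal T_W$ be the projection of $\mathcal T$ onto $W^{\otimes d}$, and set
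$$\rho(W)=\|(I-P_W)\mathcal T_{(1)}\|_F,\qquad \lambda(W)=\max_{w\perp W}\mathcal T(w,v_2,\dots,v_d),$$
where all vectors in the maximum have norm at most one.

We treat two cases together, with an exponent $\alpha$ for each.

- **(N)** $x\ge0$ almost surely. Here $\alpha=\beta_d$.
- **(E)** $d=2q$ is even and $x$ is arbitrary. Here $\alpha=3/2$ if $d=4$, and $\alpha=(d+1)/3$ otherwise.

## 3 Locating Heavy Directions

This section gives the search procedure that determines the exponent. Let $z,\bar z$ be random vectors in $\mathbb R^N$, with $\bar z\ge|z|$ coordinatewise in case (N) and $\bar z=z$ in case (E). We have access to the entries of
$$\mathcal Z=\mathbb E[\bar z^{\otimes(d-2)}\otimes z\otimes z].$$

For an integer $s\le N$, call a vector *$s$-flat* if it has at most $s$ nonzero entries, each of magnitude at most $s^{-1/2}$. We want to hit the support of any flat direction whose $d$-th absolute moment is at least $\eta\in(0,1]$. Put
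$$\tau=s^{-d/2},\qquad \delta=(\eta/12d)^d,\qquad r=\lceil N/s\rceil .$$

**Sampling:** The score of a tuple $J=(i_1,\dots,i_j)$ is
$$\mu(J)=\begin{cases}\max_t \mathbb E\big[z_{i_t}^2\,\bar z_{i_t}^{\,d-j-1}\prod_{u\ne t}\bar z_{i_u}\big]&\text{in case (N), } j<d,\\ |\mathcal Z_J|&\text{in case (N), } j=d,\\ \max_t\mathbb E\big[z_J^2\,z_{i_t}^{d-2j}\big]&\text{in case (E), } j\le q.\end{cases}$$
Computing it takes at most $d$ entries of $\mathcal Z$.

The procedure Grow$(h)$ starts from a list containing the empty tuple and repeats the following step $h$ times. It replaces each tuple by $r$ extensions, each formed by appending an independent uniform index. It then deletes the extensions with score below $\delta\tau$. Repeated tuples are treated as separate copies.

Case (E) needs a further test. Let $I=(K,J)$ be a $q$-tuple, where $J$ consists of its last $b$ indices. Define $\phi_I(u)=|u|$ if $\delta\tau\le|u|\le\mathcal Z_{I,I}$, and $\phi_I(u)=0$ otherwise. *Test $b$* performs $\lceil N^bs^{q-b}\mathcal Z_{I,I}/\delta\rceil$ independent trials. A trial draws a uniform $J'\in[N]^b$ and succeeds with probability $\phi_I(\mathcal Z_{I,(K,J')})/\mathcal Z_{I,I}$. The tuple passes if some trial succeeds.

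**Algorithm (Locate):** {*Input:* entries of $\mathcal Z$, $s$, $\eta$; *Output:* one index.}

- In case (N), the *hits* are the tuples returned by Grow$(d)$.
- In case (E), run Grow$(q)$ twice independently. Let $b^*=\lceil q/2\rceil$ if $s\le N^{2/3}$, and $b^*=0$ otherwise. Filter both lists by tests $1,\dots,b^*$ in this order. The hits are the pairs $(I,I')$, one tuple from each list, with $|\mathcal Z_{I,I'}|\ge\delta\tau$.
- Return the first index of a uniformly random hit. Return an arbitrary index if there is no hit, or as soon as the work exceeds the budget fixed in Appendix B.

**Theorem 3.1.** *Locate uses at most $N^\alpha(2/\eta)^{O(1)}$ entries and operations. Suppose $\|\mathcal Z\|_F\le1$. For every $s$-flat $v$ with $\mathbb E|\langle v,z\rangle|^d\ge\eta$, the output lies in the support of $v$ with probability at least $(\eta/2)^{O(1)}$.*

We also need a version for a matrix whose entries can only be estimated.

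**Lemma 3.2.** *Let $M$ be an $N\times N$ PSD matrix. Suppose we can draw independent unbiased estimates of each $M_{ij}$, with second moments $\psi_{ij}$ satisfying $\sum_{ij}\psi_{ij}\le1$. There is a procedure that uses $N(2/\eta)^{O(1)}$ estimates and operations and returns one index. For every $s$-flat $v$ with $v^TMv\ge\eta$, this index lies in the support of $v$ with probability at least $(\eta/2)^{O(1)}$.*

**Remarks:**

**1.** At most $O(s^d/\delta^2)$ tuples of any one length have a large score. Extending the surviving $j$-tuples therefore costs about $Ns^{-j-1}\min\{N^j,s^d\}$. The maximum over $s$ and $j$ is $N^{\beta_d}$.

**2.** With signed data, an entry with more than $d/2$ distinct indices can vanish by cancellation. For this reason the growth stops at length $q$ in case (E).

## 4 Subspace Refinement

For relative error we must search the residual left by a subspace $U$, which can be far smaller than $\mathcal T$. The moment tensor of $(I-P_U)x$ has the right norm, but each of its entries can depend on all of $\mathcal T$. We replace the projector by a sparse matrix with the same kernel.

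For $U\in\mathbb R^{n\times k}$ define
$$\bar p_i=\frac{\|U^i\|^2}{2k}+\frac1{2n},\qquad c_F=16k^2+1 .$$

**Lemma 4.1.** *Let $N=\lceil144kn\ln(4n/\xi)\rceil$. In expected time $N\,\mathrm{poly}(k\log n)$ we can construct $F\in\mathbb R^{N\times n}$, with at most $c_F$ nonzero entries per row, such that with probability at least $1-\xi/2$,*
$$I-P_U\preceq F^TF\preceq 9(I-P_U).$$

**Sampling:** Put $z=Fx$. In case (N) put $\bar z=|F|x$, with absolute values taken entrywise. An entry of $\mathcal Z$ now costs at most $c_F^d$ entries of $\mathcal T$.

To handle interactions with $U$, let $M=\mathbb E[G(x)zz^T]$, where
$$G(x)=\Big(\sum_i\|U^i\|x_i\Big)^{d-2}\ \text{ in case (N)},\qquad G(x)=\|U^Tx\|^{d-2}\ \text{ in case (E)}.$$
In both cases $G(x)\ge\|U^Tx\|^{d-2}$. Expanding gives $G(x)=\sum_{L\in[n]^{d-2}}\Psi_Lx_L$ with $|\Psi_L|\le\prod_t\|U^{l_t}\|$. We estimate $M_{ij}$ without bias by
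$$\Psi_L\,\mathbb E[x_Lz_iz_j]/\bar p_L,\qquad L\sim\bar p^{\otimes(d-2)}.$$

Let $p'$ be the equal mixture of three distributions on $[N]$: the uniform distribution, the output of Locate on $\mathcal Z$, and the output of Lemma 3.2 on $M$. In the last two, $s$ is a uniformly random power of two in $[2,N]$.

Finally define a distribution $p$ on $[n]$. With probability $1/2$, draw from $\bar p$. Otherwise draw $j\sim p'$ and return a uniform index from the support of row $j$ of $F$, or any index if that row is zero.

**Algorithm (Refine):** {*Input:* $U$, $\sigma>0$, accuracy $\zeta$, failure probability $\xi$; *Output:* a subspace $W$.}

- Divide $\mathcal T$ by $\Xi\sigma$, where $\Xi=9(3\sqrt{c_F})^{d-2}$, and construct $F$.
- Draw $m$ independent tuples from $p^{\otimes(d-1)}$ and read the corresponding fibers of $\mathcal T$.
- Return the span of $U$ and these fibers.

**Theorem 4.2.** *For suitable $m,1/\eta\le\mathrm{poly}(k\log n/(\zeta\xi))$, Refine reads at most $n^\alpha\,\mathrm{poly}(k\log n/(\zeta\xi))$ entries, and its expected time obeys the same bound. If $\rho(U)\le\sigma$, then $\lambda(W)\le\zeta\sigma$ with probability at least $1-\xi$.*

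**Remarks:**

**1.** The algorithm only draws from $p$. It never needs the values $p_i$.

**2.** When $U$ is spanned by the all-ones vector, the incidence matrix of an expander can serve as $F$. The general construction follows the pattern of spectral sparsification [18].

## 5 Relative Error Approximation

We now iterate Refine. We need a way to fit a core tensor to a subspace, and a crude starting point.

**Lemma 5.1 (Fit).** *Given $W$, we can read $\mathrm{poly}(\dim W/(\zeta\xi))$ entries and compute $\mathrm{Fit}(W)\in W^{\otimes d}$ such that $\|\mathrm{Fit}(W)-\mathcal T_W\|_F\le\zeta\rho(W)$ with probability at least $1-\xi$.*

**Lemma 5.2 (Initialization).** *With $n\,\mathrm{poly}(k)$ entries and operations we can find a $k$-dimensional subspace $U_0$ and a number $\sigma_0$ with*
$$\rho(U_0)\le\sigma_0\le n^{d/2}2^{O(k^2)}\mathrm{OPT}_k.$$

Set $\kappa=(2k)^{d/2}$, $\zeta=c\epsilon/\kappa$, $t_{\max}=\lceil C(k^2+\log n)\rceil$ and $\xi=1/(20t_{\max}+40)$. Here $c$ is a small constant and $C$ is a large one.

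**Algorithm (Approximate):** {*Input:* entries of $\mathcal T$, $k$, $\epsilon\in(0,1]$; *Output:* $\widehat{\mathcal T}$ in Tucker form.}

- Compute $U_0$ and $\sigma_0$. If $\sigma_0=0$, return $\mathrm{Fit}(U_0)$.
- For $t=0,\dots,t_{\max}$, let $W_t=\mathrm{Refine}(U_t,2^{-t}\sigma_0)$. Let $U_{t+1}$ be the top $k$ left singular space of $\mathrm{Fit}(W_t)_{(1)}$.
- Let $W^*=\sum_tW_t$. Let $V$ be the top $\min\{k+\lceil\zeta^{-2}\rceil,\dim W^*\}$ left singular space of $\mathrm{Fit}(W^*)_{(1)}$. Return $\mathrm{Fit}(V)$.

**Theorem 5.3.** *Let $\mathcal T=\mathbb E[x^{\otimes d}]$ satisfy (N) or (E). The algorithm reads at most $n^\alpha\,\mathrm{poly}(k\log n/\epsilon)$ entries, and its expected time obeys the same bound. Its output has multilinear rank $O(k^d/\epsilon^2)$. With probability at least $9/10$,*
$$\|\mathcal T-\widehat{\mathcal T}\|_F\le(1+\epsilon)\mathrm{OPT}_k\qquad\text{and}\qquad\|\mathcal T-\widehat{\mathcal T}\|\le\frac{\epsilon}{2\kappa}\mathrm{OPT}_k .$$

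**Corollary 5.4.** *Suppose these two bounds hold. Let $\mathcal C$ be any family of tensors of multilinear rank at most $k$. If $\widehat{\mathcal B}\in\mathcal C$ satisfies $\|\widehat{\mathcal T}-\widehat{\mathcal B}\|_F\le(1+\epsilon)\inf_{\mathcal B\in\mathcal C}\|\widehat{\mathcal T}-\mathcal B\|_F$, then*
$$\|\mathcal T-\widehat{\mathcal B}\|_F\le(1+28\epsilon)\inf_{\mathcal B\in\mathcal C}\|\mathcal T-\mathcal B\|_F .$$

**Remarks:**

**1.** The corollary reduces the rank to $k$ without reading further entries. For Tucker or CP rank the fit can be restricted to $V^{\otimes d}$, so the size of this last problem does not depend on $n$.

**2.** There is no additive error and no dependence on a condition number. A tensor of multilinear rank $k$ is recovered exactly.

**3.** We have not optimized the factor $\mathrm{poly}(k\log n/\epsilon)$, and its degree grows with $d$.

## 6 Lower Bounds

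At order two, the hard instances of [12] hide a block of ones. We hide a block that cannot be seen in any low order marginal. The construction is a $t$-wise independent distribution with a large atom at the all-ones vector; see [14] for a study of such distributions.

**Theorem 6.1.** *Fix $C_0\ge1$. Suppose a randomized adaptive algorithm, given any moment tensor of a vector $x\in\{0,1\}^n$, returns a tensor $\mathcal B$ of any rank with $\|\mathcal T-\mathcal B\|_F\le C_0\,\mathrm{OPT}_1$ with probability at least $2/3$. Then it reads $\Omega(n^{\beta_d})$ entries in the worst case.*

*Proof.* Let $A$ be a large constant, and put
$$t=\lfloor(d-1)/2\rfloor,\qquad\omega=n^{-1/2},\qquad\theta=\omega^t/2,\qquad s=\lceil An^{t/d}\rceil.$$
Since $t<d/2$, we have $s\omega\le1/2$ for large $n$.

Let $\mathcal T_0$ be the moment tensor of independent Bernoulli$(\omega)$ coordinates. It has $O(n^j)$ entries with $j$ distinct indices, each equal to $\omega^j$. Hence $\|\mathcal T_0\|_F=O(1)$.

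Fix a set $S$ of size $s$. For $B\subseteq S$ with $|B|\le t$, define
$$\nu(B)=\sum_{B\subseteq D\subseteq S,\ |D|\le t}(-1)^{|D\setminus B|}=(-1)^{t-|B|}\binom{s-|B|-1}{t-|B|}.$$
Set $\nu(B)=0$ for larger $B$. Möbius inversion gives $\sum_{B\supseteq B_0}\nu(B)=1$ whenever $B_0\subseteq S$ and $|B_0|\le t$.

Change the law of the coordinates in $S$ by adding mass $\theta$ at $\mathbf 1_S$ and subtracting $\theta\nu(B)$ at each $\mathbf 1_B$. Keep the other coordinates independent. The total mass is unchanged. All masses stay nonnegative, because
$$\theta|\nu(B)|\le\tfrac12\omega^ts^{t-|B|}\le\tfrac12\omega^{|B|}\le\omega^{|B|}(1-\omega)^{s-|B|}.$$

Call the resulting moment tensor $\mathcal T_S$. An entry of $\mathcal T_S-\mathcal T_0$ is zero if it has at most $t$ distinct indices in $S$. Otherwise it equals $\theta\omega^j$, where $j$ is its number of distinct indices outside $S$. With $\mathcal P_S=\theta\mathbf 1_S^{\otimes d}$, it follows that
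$$\|\mathcal T_S-\mathcal T_0-\mathcal P_S\|_F^2=O(\theta^2s^{d-1})=o(1).$$
So for large $n$ we have $\mathrm{OPT}_1\le\|\mathcal T_S-\mathcal P_S\|_F\le C_1$, where $C_1$ depends only on $d$. A valid output is therefore within $(C_0+1)C_1$ of $\mathcal P_S$.

If $|S\cap S'|\le s/2$, then $\|\mathcal P_S-\mathcal P_{S'}\|_F\ge\theta s^{d/2}\ge A^{d/2}/2$. For large $A$, no output is valid for both sets. By Markov's inequality, a fixed output is then valid for at most a $2s/n$ fraction of all $S$.

Now fix the coins of an algorithm that reads at most $m$ entries, and run it on $\mathcal T_0$. For uniform $S$, its run on $\mathcal T_S$ is identical except with probability $m2^d(s/n)^{t+1}$. Its success probability is at most this quantity plus $2s/n$. Hence $m=\Omega(n^{(t+1)(d-t)/d})=\Omega(n^{\beta_d})$. ∎

Since $\mathrm{OPT}_k\le\mathrm{OPT}_1$, the bound holds for every $k$, and in both cases (N) and (E). Outside these two cases no sublinear algorithm exists.

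**Claim 6.2.** *For odd $d$, signed data and $k\ge d$, any finite approximation factor requires $\Omega(n^d)$ entries.*

*Proof.* Every symmetric tensor is a real linear combination of $d$-th powers. For odd $d$ the coefficients can be absorbed into the vectors, so every symmetric tensor is a moment tensor. Consider the indicator of the permutations of one random tuple of distinct indices. It has $\mathrm{OPT}_k=0$, so it must be recovered exactly. With $o(n^d)$ queries an algorithm sees only zeros with probability $1-o(1)$. ∎

For signed data of even order $d\ge6$, the exact exponent between $(d+2)/4$ and $(d+1)/3$ remains open.

## Appendix A. Concentration results

The first lemma is the standard analysis of sampled least squares [7].

**Lemma A.1.** *Let $V$ have $K$ orthonormal columns, and let $p$ be a distribution with $p_i\ge\|V^i\|^2/2K$. Let $\Omega$ have $m$ independent rows $e_i^T/\sqrt{mp_i}$ with $i\sim p$, and put $H=V^T\Omega^T\Omega V$. For every $u\perp V$,*
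$$\mathbb E\|H-I\|_F^2\le 2K^2/m,\qquad\mathbb E\|V^T\Omega^T\Omega u\|^2\le2K\|u\|^2/m .$$
*If $\|H-I\|_F\le1/2$, then $\Pi=V(\Omega V)^+\Omega$ satisfies $\Pi V=V$ and $\|\Pi u\|\le2\|V^T\Omega^T\Omega u\|$.*

*Proof.* Both $H$ and $V^T\Omega^T\Omega u$ are averages of $m$ independent terms, with means $I$ and $0$. The second moments of the terms are $\sum_i\|V^i\|^4/p_i\le2K^2$ and $\sum_i\|V^i\|^2u_i^2/p_i\le2K\|u\|^2$. For the last claim, write $\Pi=VH^{-1}V^T\Omega^T\Omega$. ∎

**Lemma A.2 (Matrix Chernoff [19, Theorem 1.1]).** *Let $X$ be a sum of independent PSD matrices of dimension at most $n$, each of norm at most $R$. Let $\mu_-$ and $\mu_+$ be the smallest and largest eigenvalues of $\mathbb EX$. Then $\frac12\mu_-I\preceq X\preceq2\mu_+I$ with probability at least $1-2ne^{-\mu_-/8R}$.*

## Appendix B. Proofs of Section 3

Assume $\|\mathcal Z\|_F\le1$. Fix $v$ as in Theorem 3.1, let $S$ be its support, and put $y=\langle v,z\rangle$. We have $\|v\|\le1$ and $\sum_{J\in S^j}|v_J|\le s^{j/2}$. Also $\|y\|_d\le1$. Indeed, $\mathbb E|y|^d$ is at most $\mathcal Z(|v|,\dots,|v|,v,v)$ in case (N), and equals $\mathcal Z(v,\dots,v)$ in case (E).

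Call a tuple *alive* if all its nonempty prefixes, including itself, have score at least $\delta\tau$.

**Lemma B.1.** *Let $h\le d-1$ in case (N), or $h\le q$ in case (E). Then*
$$\Big\|y^h-\sum_{J\in S^h\text{ alive}}v_Jz_J\Big\|_{d/h}\le\eta/12 .$$

*Proof.* Let $J$ have length $j\le h$. The AM–GM inequality gives $|z_J|^{a/j}\le\frac1j\sum_t|z_{i_t}|^a$ for $a\ge0$. In case (N), take $a=d-j$ and multiply by $|z_J|$. In case (E), take $a=d-2j$ and multiply by $z_J^2$. In both cases $\mathbb E|z_J|^{d/j}\le\mu(J)$.

Let $D_j\subseteq S^j$ consist of the tuples with score below $\delta\tau$ whose proper prefixes are alive. Each has $\|z_J\|_{d/j}\le\delta^{j/d}s^{-j/2}$. Therefore $\|\sum_{J\in D_j}v_Jz_J\|_{d/j}\le\delta^{j/d}$.

The difference in the statement equals $\sum_{j\le h}y^{h-j}\sum_{J\in D_j}v_Jz_J$. By Hölder's inequality and $\|y\|_d\le1$, its norm is at most $h\delta^{1/d}\le\eta/12$. ∎

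The next two lemmas concern Locate without its work budget.

**Lemma B.2.** *With probability at least $\gamma_0=4^{-d}\eta^2/64$, some hit lies in $S^d$.*

*Proof.* In each case we first find a set $\mathcal G\subseteq S^d$ with
$$\tau\sum_{I\in\mathcal G}|\mathcal Z_I|\ge\eta/4.\tag{1}$$

*Case (N).* Apply Lemma B.1 with $h=d-2$. Hölder's inequality and $|z_K|\le\bar z_K$ give
$$\eta\le\mathbb E|y|^d\le\eta/12+\sum_{K\in S^{d-2}\text{ alive}}|v_K|\,\mathbb E[\bar z_Ky^2].$$
For alive $K$, write $y=y_K+y_K'$, where $y_K$ contains the terms $v_iz_i$ with $(K,i)$ alive. Every other $i$ has $\mathbb E[\bar z_Kz_i^2]<\delta\tau$. The triangle inequality then gives $\mathbb E[\bar z_K(y_K')^2]\le s\delta\tau$, and these terms, weighted by $|v_K|$, sum to at most $\delta$. Since $y^2\le2y_K^2+2(y_K')^2$,
$$\sum_{K\text{ alive}}|v_K|\,\mathbb E[\bar z_Ky_K^2]\ge\tfrac{11}{24}\eta-\delta\ge\eta/4 .$$
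Expanding $y_K^2$ proves (1), with $\mathcal G$ the tuples in $S^d$ whose prefix of length $d-1$ is alive.

*Case (E).* For a $q$-tuple $I=(K,J)$ with $|J|=b$, let
$$h_b(I)=\sum_{J'\in[N]^b}\phi_I(\mathcal Z_{I,(K,J')}).$$
Call $I$ *$b$-strong* if $h_b(I)\ge\delta s^{b-q}$. A trial of test $b$ succeeds with probability $h_b(I)/(N^b\mathcal Z_{I,I})$. A $b$-strong tuple therefore passes with probability at least $1-1/e>1/2$. Call $I$ *good* if it is alive and $b$-strong for all $b\le b^*$.

Fix $b$ and $K$. Let $D$ consist of those $J\in S^b$ for which $(K,J)$ is alive and first fails to be strong at $b$. By Cauchy–Schwarz, $|\mathcal Z_{I,I'}|\le\max\{\mathcal Z_{I,I},\mathcal Z_{I',I'}\}$. So an entry between two of these tuples either has magnitude below $\delta\tau$, or is counted in $h_b$ of one of them. Hence
$$\mathbb E\Big(z_K\sum_{J\in D}v_Jz_J\Big)^2\le s^{-b}\big(s^{2b}\delta\tau+2s^b\delta s^{b-q}\big)=3\delta s^{b-q}.$$
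Take square roots and sum over $K$ with weights $|v_K|$. The tuples that first fail at $b$ contribute at most $\sqrt{3\delta}$ to $y^q$ in $L^2$. Together with Lemma B.1,
$$\Big\|\sum_{I\in S^q\text{ good}}v_Iz_I\Big\|_2\ge\sqrt\eta-\eta/12-q\sqrt{3\delta}\ge\sqrt\eta/2 .$$
Squaring proves (1), with $\mathcal G$ the pairs of good tuples in $S^q$.

*Counting large entries.* Entries of magnitude below $\delta\tau$ contribute at most $\delta\le\eta/8$ to (1). By Cauchy–Schwarz and $\|\mathcal Z\|_F\le1$, at least $\eta^2s^d/64$ members of $\mathcal G$ have $|\mathcal Z_I|\ge\delta\tau$.

Enlarge $S$ to a set $S'$ of exactly $s$ indices. In a run of Grow, follow at each step the first extension whose new index lies in $S'$. Such an extension exists with probability at least $1/2$, and its new index is then uniform in $S'$. So this path ends at any given alive tuple of $S^h$ with probability at least $(2s)^{-h}$.

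In case (E), use one path in each list. Two good tuples pass all their tests with probability at least $2^{-d}$. In either case, each of the large entries counted above is reached as a hit along these paths with probability at least $(4s)^{-d}$. These events are disjoint, and summing them proves the lemma. ∎

**Lemma B.3.** *The expected work is $O(N^\alpha/\delta^4)$, and the expected number of hits is $O(1/\delta^2)$.*

*Proof.* For fixed $j$ and $t$, distinct tuples use distinct entries of $\mathcal Z$ in the definition of $\mu$. Hence $\sum_{|J|=j}\mu(J)^2\le d$, and at most $ds^d/\delta^2$ tuples of length $j$ are alive. Each has expected multiplicity $(r/N)^j\le(2/s)^j$ in Grow. The expected cost of extending them is
$$O\big(\delta^{-2}Ns^{-j-1}\min\{N^j,s^d\}\big)=O\big(\delta^{-2}N^{(j+1)(d-j)/d}\big).$$
Here we bounded the minimum by the geometric mean that puts weight $(j+1)/d$ on $s^d$. The exponent is at most $\beta_d\le\alpha$.

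At most $s^d/\delta^2$ entries can be hits, and each has expected multiplicity at most $(2/s)^d$. This bounds the number of hits and completes case (N).

In case (E) with $s>N^{2/3}$, there are at most $r^d=O(N^{d/3})$ pairs to inspect. So suppose $s\le N^{2/3}$. For alive $I$, let $\pi_b(I)$ be the probability of passing tests $1,\dots,b$. For other $I$, put $\pi_b(I)=0$.

An alive tuple has $\mathcal Z_{I,I}\ge\delta\tau$, so rounding up at most doubles its number of trials. Thus $\pi_b(I)\le2s^{q-b}h_b(I)/\delta$ for $b\ge1$. Also $\sum_Ih_b(I)\le\|\mathcal Z\|_F^2/(\delta\tau)$. For all $b\ge0$ we obtain
$$\sum_I\pi_b(I)=O\big(\delta^{-2}\min\{N^q,s^{d-b}\}\big).$$
By Cauchy–Schwarz, the expected cost of test $b$ is
$$O\Big(\delta^{-1}(N/s)^b\sum_I\pi_{b-1}(I)\mathcal Z_{I,I}\Big)=O\Big(\delta^{-2}(N/s)^b\min\{N^q,s^{d-b+1}\}^{1/2}\Big).$$
Since $3b\le d+1$ and $s\le N^{2/3}$, this is $O(\delta^{-2}N^{(d+1)/3})$. For $d=4$ only $b=1$ occurs, and $(N/s)\min\{N,s^2\}\le N^{3/2}$.

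The two final lists are independent, and each has expected size $O(\delta^{-2}s^{q-b^*})$. The expected number of pairs is therefore $O(\delta^{-4}s^q)=O(\delta^{-4}N^{d/3})$. ∎

*Proof of Theorem 3.1.* Let $C_1$ and $C_2$ be the bounds on work and hits from Lemma B.3. Set the work budget to $4C_1/\gamma_0$. By Markov's inequality and Lemma B.2, with probability at least $\gamma_0/2$ the run finishes within budget, has at most $4C_2/\gamma_0$ hits, and has a hit in $S^d$. The output then lies in $S$ with overall probability at least $\gamma_0^2/(8C_2)$. ∎

*Proof of Lemma 3.2.* Use the same $\delta$ and $r$. Draw two independent lists of $r$ uniform indices. Keep an index $i$ if the average of $\lceil4s/\delta^3\rceil$ estimates of $M_{ii}$ is at least $\delta/s$. For each pair $(i,j)$ of kept indices, one from each list, average $\lceil4/\delta^3\rceil$ estimates of $M_{ij}$. The pair is a hit if this average has magnitude at least $\delta/s$.

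An average of estimates of $M_{ij}$ has second moment at most $\psi_{ij}$. By Markov's inequality, each list keeps at most $\min\{r,2s/\delta^2\}$ indices in expectation. The expected work is thus $O(N/\delta^5)$, and the expected number of hits is at most $4/\delta^2$.

Let $S$ be the support of $v$. Call $i\in S$ good if $M_{ii}\ge2\delta/s$ and $\psi_{ii}\le1/(\delta s)$. By Chebyshev's inequality, a good index is kept with probability at least $3/4$.

Consider the seminorm $(v^TMv)^{1/2}$. Indices that fail the first condition contribute at most $\sqrt{2\delta}$ to it. At most $\delta s$ indices fail the second, and they contribute at most $\sqrt\delta$ because $\|M\|_F\le1$. So the restriction of $v$ to good indices has quadratic form at least $\eta/4$.

Entries of magnitude below $2\delta/s$ contribute at most $2\delta\le\eta/8$ to this form. By Cauchy–Schwarz, at least $\eta^2s^2/64$ pairs of good indices have $|M_{ij}|\ge2\delta/s$. At most $\delta s^2\le\eta^2s^2/128$ pairs have $\psi_{ij}>1/(\delta s^2)$. Each remaining pair, if inspected, is a hit with probability at least $3/4$.

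Following the first draw from $S'$ in each list, as in Lemma B.2, gives a hit in $S^2$ with probability $\Omega(\eta^2)$. Now impose a budget and return the first index of a random hit, as in the proof of Theorem 3.1. ∎

## Appendix C. Proofs of Section 4

Write $Q=I-P_U$.

*Proof of Lemma 4.1.* Apply Lemma A.1 to $U$ and $\bar p$ with $m=16k^2$. The event $\|H-I\|_F\le1/2$ has probability at least $1/2$, and we redraw $\Omega$ until it holds. Independently draw $i\sim\bar p$, and set
$$f=(I-\Pi)^Te_i/\sqrt{\bar p_i}.$$
Then $f$ has at most $c_F$ nonzero entries, and $f\perp U$.

For $u\perp U$ we have $\mathbb E_i\langle f,u\rangle^2=\|u\|^2+\|\Pi u\|^2$. Conditioning on the event at most doubles expectations, so $\mathbb E\|\Pi u\|^2\le16k\|u\|^2/m\le\|u\|^2$. Thus $Q\preceq\mathbb Eff^T\preceq2Q$.

Next, $\|\Omega\|\le\sqrt{2n}$, $\|(\Omega U)^+\|\le\sqrt2$ and $\|U^i\|^2\le2k\bar p_i$. These give $\|f\|^2\le2n(1+2\sqrt k)^2\le18kn$.

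Let the rows of $F$ be $N$ independent copies of $\sqrt{2/N}\,f^T$. Lemma A.2, applied on $U^\perp$, gives $Q\preceq F^TF\preceq8Q$ with probability at least $1-\xi/2$. ∎

For the rest of this appendix, assume $\rho(U)\le\sigma$ and fix an $F$ satisfying Lemma 4.1. Then $F=FQ$ and $\|F\|\le3$. Row sparsity and Cauchy–Schwarz give $\||F|\|\le3\sqrt{c_F}$. Hence $\|\mathcal Z\|_F\le\Xi\sigma$.

Since $\Psi_L^2\le(2k)^{d-2}\bar p_L$, the second moments of the estimates of $M$ sum to at most $81(2k)^{d-2}\sigma^2\le\Xi^2\sigma^2$.

After the division in Refine, therefore, $\rho(U)\le1$, and both Theorem 3.1 and Lemma 3.2 apply. Let $\gamma$ be the smaller of their guaranteed probabilities, and let $\ell=\lfloor\log_2N\rfloor$ be the number of values of $s$.

**Lemma C.1.** *Let $\Lambda=8k+216c_F\ell/\gamma$. Every unit vector $v\in\mathbb R^n$ can be written as $v^++v^-$, where $\|v^+\|\le4$, $(v_i^+)^2\le\Lambda p_i$ for all $i$, and*
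$$\|\langle v^-,x\rangle\|_d\le\sqrt2\,\ell\eta^{1/d},\qquad\mathbb E[G(x)\langle v^-,x\rangle^2]\le2\ell^2\eta .$$

*Proof.* Since $F^TF\succeq Q$ and $F=FQ$, we can write $Qv=F^Tu$ with $\|u\|\le1$. Let $\Lambda_0=6\ell/\gamma$. Let $u^-$ be the restriction of $u$ to the indices with $u_j^2>\Lambda_0p'_j$. Put $v^-=F^Tu^-$ and $v^+=v-v^-$. Then $\|v^+\|\le4$ and $\langle v^-,x\rangle=\langle u^-,z\rangle$.

Since $p_j'\ge1/(3N)$, every nonzero coordinate of $u^-$ has square above $2/N$. Split $u^-$ into at most $\ell$ pieces according to $1/s<u_j^2\le2/s$, where $s$ ranges over the powers of two in $[2,N]$. Each piece is $\sqrt2$ times an $s$-flat vector.

The support of a piece has $p'$-mass at most $1/\Lambda_0<\gamma/(3\ell)$. So neither procedure hits it with probability $\gamma$ at scale $s$. By Theorem 3.1 and Lemma 3.2, both the $d$-th absolute moment and the $M$-form of the flat vector are below $\eta$. The triangle inequality gives the two displayed bounds.

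Finally, $v^+=P_Uv+F^T(u-u^-)$, and the columns of $F$ have norm at most $3$. Therefore
$$(v_i^+)^2\le2\|U^i\|^2+18\Lambda_0\sum_{j:F_{ji}\ne0}p_j'\le(8k+36c_F\Lambda_0)\,p_i.\qquad∎$$

*Proof of Theorem 4.2.* After the division, the target is $\lambda(W)\le\zeta'$, where $\zeta'=\zeta/\Xi$. Abbreviate $\langle a,x\rangle$ to $a(x)$.

*Removing the parts $v^-$.* For unit vectors $w\perp U$ and $a$,
$$\mathbb E\big[w(x)^2|a(x)|^{d-2}\big]\le\rho(U)\le1.\tag{2}$$
Indeed, the left side equals $\mathcal T(w,w,a,\dots,a)$ in case (E), and is at most $\mathcal T(w,w,|a|,\dots,|a|)$ in case (N). Taking $a=w$ gives $\|w(x)\|_d\le1$.

For a unit vector $a$ we have $|a(x)|\le\|U^Tx\|+|(Qa)(x)|$. Hölder's inequality and Lemma C.1 give
$$\mathbb E\big[v^-(x)^2|a(x)|^{d-2}\big]\le2^d\Big(\mathbb E[G(x)v^-(x)^2]+\|v^-(x)\|_d^2\Big)=O(\ell^2\eta^{2/d}).\tag{3}$$

Let $a_3,\dots,a_d$ have norm at most $4$. Apply AM–GM to $\prod_t|a_t(x)|$, and then Cauchy–Schwarz with (2) and (3). This gives $|\mathcal T(w,v^-,a_3,\dots,a_d)|=O(\ell\eta^{1/d})$. Replacing one argument at a time and using symmetry, we obtain
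$$|\mathcal T(w,v_2,\dots,v_d)-\mathcal T(w,v_2^+,\dots,v_d^+)|\le\zeta'/3\tag{4}$$
for all unit $w\perp U$ and all unit $v_t$, provided $\eta=(c\zeta'/\ell)^d$ for a small constant $c$.

*Sampling the remaining part.* Let $A=Q\mathcal T_{(1)}$, with columns $A_L$, so that $\|A\|_F\le1$. The vector $u=v_2^+\otimes\dots\otimes v_d^+$ satisfies $u_L^2\le\Lambda^{d-1}p_L$ and $\|u\|\le4^{d-1}$.

Put $\Lambda'=9\Lambda^{d-1}/\zeta'^2$. Obtain $A'$ from $A$ by setting to zero the columns with $\|A_L\|^2>\Lambda'p_L$. On those columns $|u_L|\le(\zeta'/3)\|A_L\|$, so
$$\|(A-A')u\|\le\zeta'/3.\tag{5}$$

To $A'$ we apply the column sampling argument of [9, 6]. Let $Y$ be the average of $A_L'(A_L')^T/p_L$ over the $m$ sampled tuples. Its range lies in $W$, and
$$\mathbb E\|Y-A'A'^T\|_F^2\le\frac1m\sum_L\frac{\|A_L'\|^4}{p_L}\le\frac{\Lambda'}m .$$
For unit $w\perp W$ we have $\|w^TA'\|^2=w^T(A'A'^T-Y)w$. So with probability at least $1-\xi/2$, every such $w$ satisfies $\|w^TA'\|\le(2\Lambda'/\xi m)^{1/4}$.

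Choose $m=O(\Lambda'/(\xi\zeta'^4))$ so that this implies $|w^TA'u|\le\zeta'/3$. Together with (4) and (5), this proves $\lambda(W)\le\zeta'$.

*Cost.* The quantities $1/\eta$, $1/\gamma$, $m$ and $N/n$ are all $\mathrm{poly}(k\log n/(\zeta\xi))$. Refine makes $m(d-1)$ draws from $p$ and reads $m$ fibers. The work budgets bound the cost of each draw whether or not $\rho(U)\le\sigma$. ∎

## Appendix D. Proofs of Section 5

Projecting one mode at a time and using symmetry gives
$$\|\mathcal T-\mathcal T_W\|_F\le d\rho(W),\qquad\|\mathcal T-\mathcal T_W\|\le d\lambda(W).\tag{6}$$

*Proof of Lemma 5.1.* Apply Lemma A.1 to the Kronecker power $V=W^{\otimes d}$, viewing tensors as vectors. Its normalized squared row norms form a product distribution, which is easy to sample. Return $\Pi\mathcal T$. When $\|H-I\|_F\le1/2$, we have $\Pi\mathcal T-\mathcal T_W=\Pi(\mathcal T-\mathcal T_W)$. Markov's inequality and (6) give the claim with $m=O((\dim W)^{2d}/(\zeta^2\xi))$. ∎

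### D.1 Initialization

We use Gaussian elimination with approximately complete pivoting; see [5] for exact pivoting. The moment structure lets us find a large pivot cheaply.

*Proof of Lemma 5.2.* Let $A^{(0)}=\mathcal T_{(1)}$. Let $A^{(t)}$ be the residual after $t\le k$ elimination steps, and let $P$ be the set of pivot rows. Compute
$$\mu_t=\max\big\{|A^{(t)}_{iL}|:\ i\in[n],\ L\in(P\cup\{i\})^{d-1}\big\}.$$
Stop if $\mu_t=0$. Otherwise read a column that attains $\mu_t$, and pivot on its entry of largest magnitude.

All multipliers have magnitude at most one. Hence $A^{(t)}_{iL}=\mathbb E[z_ix_L]$, where $z_i=\langle f_i,x\rangle$, the vector $f_i-e_i$ is supported on $P$, and $\|f_i\|_1\le2^t$. So each step costs $n\,\mathrm{poly}(k)$. Moreover, the largest magnitude $a_t$ of an entry of $A^{(t)}$ satisfies $a_{t+1}\le2a_t$.

We claim that $a_t\le\Gamma\mu_t$ for an explicit $\Gamma=2^{O(k)}$. In $\mathbb E[z_ix_L]$, substitute $x_l=z_l-\langle f_l-e_l,x\rangle$ for each factor of $x_L$. The result is a combination, with total coefficient weight $2^{O(k)}$, of expectations of monomials. Each monomial has $b\ge1$ factors $z_l$ and $d-b$ factors $x_j$ with $j\in P$.

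If $b=1$, the expectation has magnitude at most $\mu_t$. If $b\ge2$, AM–GM bounds it by the maximum over $l$ and $j\in P$ of
$$\mathbb E\big[|z_l|^b|x_j|^{d-b}\big]\le\mathbb E\big[z_l^2(\bar z_l^{\,d-2}+x_j^{d-2})\big].$$
Here $\bar z_l=\langle|f_l|,x\rangle$ in case (N) and $\bar z_l=z_l$ in case (E), and the terms in $x_j$ are absent if $b=d$. Expand all factors on the right except one $z_l$. Only coordinates in $P\cup\{l\}$ appear, so the right side is at most $2^{O(k)}\mu_t$. This proves the claim.

Let $U_0$ be a $k$-dimensional space containing the first $k$ pivot columns. If elimination stops early, the residual is zero and we take $\sigma_0=0$. Otherwise put $\sigma_0=n^{d/2}\Gamma\mu_k$, so that $\rho(U_0)\le\|A^{(k)}\|_F\le\sigma_0$.

If $\mu_k>0$, consider one more step. The $(k+1)\times(k+1)$ pivot submatrix of $A^{(0)}$ factors as $LDR$. The matrices $L$ and $R$ are unit triangular, with entries of magnitude at most $1$ and $\Gamma$ respectively. Their inverses therefore have norm $2^{O(k^2)}$. The diagonal entries of $D$ are the pivots, and the pivot of $A^{(t)}$ has magnitude at least $a_t/\Gamma\ge2^{-k}\mu_k/\Gamma$.

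So the $(k+1)$-st singular value of $\mathcal T_{(1)}$ is at least $2^{-O(k^2)}\mu_k$. It is also at most $\mathrm{OPT}_k$, which gives the upper bound on $\sigma_0$. ∎

### D.2 Iteration

Write $\mathrm{OPT}$ for $\mathrm{OPT}_k$. We use the following observation twice. The projection of a tensor $\mathcal R$ onto a product of subspaces of dimension at most $2k$ has Frobenius norm at most $\kappa\|\mathcal R\|$, because it has at most $\kappa^2$ coordinates in a product basis.

**Lemma D.1.** *If Fit succeeds on $W$, then*
$$\|\mathcal T-\mathrm{Fit}(W)\|\le d\lambda(W)+\zeta\rho(W),\qquad\|\mathcal T-\mathrm{Fit}(W)\|_F\le\mathrm{OPT}+d\kappa\lambda(W)+\zeta\rho(W).$$

*Proof.* The first bound follows from (6). For the second, let $\mathcal B$ attain $\mathrm{OPT}$, and put $\mathcal R=\mathcal T-\mathcal T_W$. Projecting $\mathcal T-\mathcal B$ away from $W^{\otimes d}$ gives $\|\mathcal R-(\mathcal B-\mathcal B_W)\|_F\le\mathrm{OPT}$. The tensor $\mathcal B-\mathcal B_W$ lies in a product of subspaces of dimension at most $2k$. By the observation, $\|\mathcal R\|_F\le\mathrm{OPT}+\kappa\|\mathcal R\|$. Now use (6) and Lemma 5.1. ∎

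*Proof of Theorem 5.3.* If $\sigma_0=0$, then $\rho(U_0)=0$, and Fit returns $\mathcal T$ when it succeeds. So assume $\sigma_0>0$. With probability at least $9/10$, all $2t_{\max}+4$ calls to Refine and Fit meet their guarantees.

Put $\sigma_t=2^{-t}\sigma_0$, and suppose $\rho(U_t)\le\sigma_t$. Then $\rho(W_t)\le\sigma_t$ and $\lambda(W_t)\le\zeta\sigma_t$. For small $c$, Lemma D.1 gives
$$e_t:=\|\mathcal T-\mathrm{Fit}(W_t)\|_F\le\mathrm{OPT}+\sigma_t/8.$$
The unfolding of $\mathrm{Fit}(W_t)$ is within $\mathrm{OPT}+e_t$ of a rank-$k$ matrix. Therefore
$$\rho(U_{t+1})\le\mathrm{OPT}+2e_t\le3\,\mathrm{OPT}+\sigma_t/4 .$$
This is at most $\sigma_{t+1}$ whenever $\sigma_t\ge12\,\mathrm{OPT}$.

By induction, $\rho(U_t)\le\sigma_t$ holds at the first $t$ with $\sigma_t<12\,\mathrm{OPT}$. By Lemma 5.2, this $t$ is at most $t_{\max}$. Neither $\rho$ nor $\lambda$ increases when the subspace grows, so
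$$\rho(W^*)\le12\,\mathrm{OPT},\qquad\lambda(W^*)\le12\zeta\,\mathrm{OPT}.$$

Let $\mathcal T^*=\mathrm{Fit}(W^*)$. Lemma D.1 gives $\|\mathcal T-\mathcal T^*\|=O(\zeta)\mathrm{OPT}$ and $\|\mathcal T-\mathcal T^*\|_F\le2\,\mathrm{OPT}$. The singular values of $\mathcal T^*_{(1)}$ after the $k$-th thus have Euclidean norm at most $3\,\mathrm{OPT}$. Each singular value discarded in forming $V$ is then at most $3\zeta\,\mathrm{OPT}$. It follows that
$$\rho(V)\le5\,\mathrm{OPT},\qquad\lambda(V)\le3\zeta\,\mathrm{OPT}+\|\mathcal T-\mathcal T^*\|=O(\zeta)\mathrm{OPT}.$$
Since $\zeta=c\epsilon/\kappa$, Lemma D.1 applied to $V$ gives both error bounds for small $c$.

The number of calls and the dimensions of all subspaces are $\mathrm{poly}(k\log n/\epsilon)$. Every singular value decomposition is computed on a core tensor. The cost bound follows from Theorem 4.2. ∎

*Proof of Corollary 5.4.* Fix $\mathcal B\in\mathcal C$. Put $a=\|\mathcal T-\widehat{\mathcal B}\|_F$ and $b=\|\mathcal T-\mathcal B\|_F\ge\mathrm{OPT}$. Then $\|\widehat{\mathcal T}-\mathcal B\|_F\le3b$. The tensor $\mathcal B-\widehat{\mathcal B}$ has multilinear rank at most $2k$ and Frobenius norm at most $a+b$. Using the observation and the spectral bound of Theorem 5.3,
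$$a^2-b^2=\|\widehat{\mathcal T}-\widehat{\mathcal B}\|_F^2-\|\widehat{\mathcal T}-\mathcal B\|_F^2+2\langle\mathcal T-\widehat{\mathcal T},\mathcal B-\widehat{\mathcal B}\rangle\le27\epsilon b^2+\epsilon b(a+b).$$
Thus $a\le(1+28\epsilon)b$. Taking the infimum over $\mathcal B$ completes the proof. ∎
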